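# A Tight Analysis of Clique-Counting Pseudo-distributions for Planted Clique at Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barak, Hopkins, Kelner, Kothari, Moitra and Potechin used pseudo-calibration to show that the degree $d$ Sum-of-Squares relaxation of the clique problem on $G(n,1/2)$ has value at least $n^{1/2-c\sqrt{d/\log n}}$. We show that this loss against $\sqrt n$ is inherent in a broad class of constructions containing theirs, and we find the best $c$ for the class.

Call a pseudo-distribution *clique-counting* if its moment at a set $S$ is a linear combination of the numbers of $j$-cliques containing $S$, for $j\le 2\log_2 n-8\log_2\log_2 n$. The coefficients may depend arbitrarily on $j$, on $|S|$ and on the graph. For every fixed even $d\ge4$, with high probability the largest value of such a pseudo-distribution is
$$n^{1/2-(3/8+o(1))\sqrt{d/\log_2 n}}.$$
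This exponent is attained by pseudo-calibrating against a planted clique of random density.

## 1 Introduction

A graph drawn from $G(n,1/2)$ has clique number $(2+o(1))\log n$, where logarithms are to base 2. The known polynomial-time algorithms for certifying a bound on this number, or for finding a planted clique [AKS98], work only at the scale $\sqrt n$. Lower bounds for the Sum-of-Squares (SoS) hierarchy are among the main evidence that this scale cannot be beaten.

Such a lower bound is proved by exhibiting a *pseudo-distribution* over large cliques. The first ones [MPW15, DM15, HKPRS16] were built from the moments of Feige and Krauthgamer [FK03]. A polynomial found by Kelner shows that at degree $d$ these moments lose positivity near clique size $n^{1/(d/2+1)}$, and Hopkins, Kothari and Potechin [HKP15] proved that this is their threshold up to logarithmic factors. Barak et al. [BHK+16] then introduced pseudo-calibration and reached
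$$\sqrt n\cdot 2^{-c\sqrt{d\log n}}$$
for an unspecified constant $c$. Pang [Pan21] extended their result to the relaxation that fixes the clique size exactly.

The remaining loss exceeds every power of $\log n$. In [BHK+16] it comes from two competing conditions on a truncation threshold. One might hope to remove it with better norm estimates, another threshold, a smooth cutoff, or another prior on the clique size. We show that none of these changes can do so.

**Definition 1.1.** Let $c_j(S)$ be the number of $j$-cliques of $G$ containing $S$, and let $t_{\max}=\lfloor2\log n-8\log\log n\rfloor$. A degree $d$ pseudo-distribution $\tilde{\mathbb E}$ is *clique-counting* if there are real numbers $a_{s,j}$, possibly depending on $G$, such that
$$\tilde{\mathbb E}\prod_{v\in S}x_v=\sum_{j\le t_{\max}}a_{|S|,j}\,c_j(S)\qquad\text{for all }|S|\le d.$$

**Theorem 1.2 (Main Theorem).** *Fix an even $d\ge4$. With probability $1-o(1)$ over $G\sim G(n,1/2)$, the supremum of $\tilde{\mathbb E}\sum_vx_v$ over degree $d$ clique-counting pseudo-distributions is*
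$$\sqrt n\cdot2^{-(3/8+o(1))\sqrt{d\log n}}.$$

The class contains the moments of [FK03, MPW15, DM15] and those of [BHK+16] with any threshold up to $t_{\max}$. To our knowledge, the earlier limitations in this class concern only moments of the Feige–Krauthgamer form.

At degree four, a separately designed correction reaches $\sqrt n/\operatorname{polylog}n$ [HKPRS16], and a refined analysis reaches $\Omega(\sqrt n)$ [XFQT26]. So Theorem 1.2 shows that the general recipe of [BHK+16] is weaker there than the special construction that preceded it, by a factor of at least $2^{(3/4-o(1))\sqrt{\log n}}$.

> **Remark 1.3 (Scope).** The theorem limits a class of feasible solutions. It gives no upper bound on the SoS value itself. The assumption $d\ge4$ is needed, because Feige–Krauthgamer moments have value $\Omega(\sqrt n)$ at degree two. The cap $t_{\max}$ omits the largest $O(\log\log n)$ clique sizes present in $G$. Truncations that examine the shape of a Fourier character, beyond its number of vertices, are not covered.

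## 2 Pseudo-calibration and Clique Counts

We reduce polynomials modulo $x_v^2=x_v$ and write $x_S=\prod_{v\in S}x_v$ and $|x|=\sum_vx_v$. A *degree $d$ pseudo-distribution* is a linear functional on polynomials of degree at most $d$ such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}x_S=0$ unless $S$ is a clique;
- $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le d/2$.

Its *value* is $\tilde{\mathbb E}|x|$.

Let $G_e$ be $1$ on edges and $-1$ on non-edges. For a set $T$ of pairs, let $\chi_T=\prod_{e\in T}G_e$ and let $V(T)$ be the set of their endpoints. Put
$$Y_t(S)=\sum_{T:\,|V(T)\cup S|=t}\chi_T,\qquad Z_t=Y_t(\emptyset).$$
Thus $Z_0=1$ and $Z_1=0$. Expanding the indicator of a clique gives
$$2^{\binom j2}c_j(S)=\sum_{t\le j}\binom{n-t}{j-t}Y_t(S).$$
This system is triangular, so being clique-counting is equivalent to having a representation
$$\tilde{\mathbb E}x_S=\sum_{t=|S|}^{t_{\max}}w_{|S|,t}\,Y_t(S).\tag{2.1}$$
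Up to normalization, [BHK+16] take $w_{s,t}=(\omega/n)^t$ up to a threshold and $0$ beyond it. Changing the prior on the clique size or smoothing the cutoff changes only the numbers $w_{s,t}$.

Theorem 1.2 follows from the next two statements. In both, $d\ge4$ is even and fixed, and $\tau=\sqrt{d\log n}$.

**Theorem 2.1.** *With probability $1-o(1)$, every pseudo-distribution of the form (2.1) has value at most $\sqrt n\,2^{-(3/8-o(1))\tau}$.*

**Theorem 2.2.** *Fix $\varepsilon\in(0,1/4]$. Let $p=n^{-1/2}2^{-(3/8+\varepsilon)\tau}$ and let $\xi$ be uniform on $[1/2,1]$. Set $w_{s,t}=\mathbb E(\xi p)^t$ for $t\le\tau$ and $w_{s,t}=0$ otherwise. With probability $1-o(1)$, the operator (2.1), divided by $\tilde{\mathbb E}1$, is a pseudo-distribution of value $(3/4+o(1))np$.*

## 3 Locating the Threshold: A Technical Overview

This section is informal. Write the value as $z\sqrt n$. Let $A(t)$ be the Euclidean norm of the part of the moment vector coming from $Y_t$. Since there are about $2^{t^2/2}$ graphs on $t$ vertices, pseudo-calibration has $A(t)\approx z^t2^{t^2/4}$.

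**The obstruction.** Kelner's polynomial is built on a star. We replace the center of the star by a clique and obtain test polynomials that read off individual coefficients in (2.1). Cauchy–Schwarz then gives two constraints.

1. The coefficients are approximately log-convex, so at first they can decay no faster than pseudo-calibration prescribes.
2. If $A(t)\gg n^{-d/8}$, then $A(2t)\gtrsim2^{t^2/2}A(t)^2$.

For $t>\tau/2$, the second constraint would force growth without end. Hence $A(\tau/2)\lesssim n^{-d/8}$. Together with the first constraint, this gives $z\le 2^{-(3/8-o(1))\tau}$.

**The construction.** We use the decomposition along minimum vertex separators from [BHK+16], including their idea of moving a separator to cut off repeated vertices. By recording those vertices in the matrix indices, we turn their recursive approximation into an exact identity, and their tradeoff lemma for intersections is no longer needed. Averaging over $\xi$ then prevents cancellation between different orders. The only remaining requirement is that $A(t)\ll n^{-d/8}$ for $\tau/2\le t\le\tau$, which gives the same threshold.

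## 4 Preliminaries

### 4.1 General Notation

Write $d=2r$ and $\ell=\log n$. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le n^{o(1)}Y$, uniformly in all parameters other than fixed constants. Define
$$\rho_t=\Big(\frac{n^t2^{\binom t2}}{t!}\Big)^{1/2},\qquad P(a,b)=\frac{\rho_a\rho_b}{\rho_{a+b}}=\binom{a+b}a^{1/2}2^{-ab/2}.$$
The inequality $\binom{a+b}a\le(a+1)^b$, used with $a\ge b$, gives
$$P(a,b)\le1,\qquad P(a,b)=O(2^{-ab/4}).\tag{4.1}$$
If $a,b=O(\sqrt\ell)$, then $2^{-ab/2}\le P(a,b)\lesssim2^{-ab/2}$.

We will bound the first or second moments of $\ell^{O(1)}$ random variables. In Section 5, none of them depends on the coefficients $w_{s,t}$. By Markov's inequality, with probability $1-o(1)$ all these bounds hold pointwise after losing a factor $\ell^{O(1)}$. We work on this event.

We also assume two other events of probability $1-o(1)$. The first is $|Z_k|\le\ell\rho_k$ for all $k\le t_{\max}$, which follows from $\mathbb EZ_k^2\le\rho_k^2$. The second is $\|\hat G\|\le3\sqrt n$ [FK81], where $\hat G$ is the $\pm1$ adjacency matrix with ones on the diagonal.

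### 4.2 Counting and Norm Estimates

A sequence of graphs $(V_c,T_c)_{c\le q}$, with $V_c\subseteq[n]$, is *even* if every pair belongs to an even number of the $T_c$ and every vertex $v$ of $\bigcup V_c$ belongs to $m_v\ge2$ of the $V_c$.

Its *type* lists the sizes of the cells in the Venn diagram of the $V_c$. Its *excess* is $e=\sum_v(m_v-2)$. Let $x_{cc'}$ be the size of the *double cell* of vertices lying in exactly $V_c$ and $V_{c'}$. Put
$$x_c=\sum_{c'\ne c}x_{cc'},\qquad P_c=\frac1{\rho_{x_c}}\prod_{c'\ne c}\rho_{x_{cc'}}\le1.$$

**Lemma 4.1.** *Fix $q$ and $e_0$. For any type with all $|V_c|\le t_{\max}$ and excess at least $e_0$, the number of even sequences is*
$$\lesssim n^{-e_0/2}\prod_c\rho_{|V_c|}P_c.$$

There are only $\ell^{O(1)}$ types for fixed $q$. The proof is in Appendix A.1.

**Lemma 4.2.** *Let $m\le d$ and $1\le t\le t_{\max}$. Let $X$ be a linear combination of distinct matrices $\chi_T\,e_ae_b^{\top}$, with deterministic coefficients in $[-1,1]$. Each index $a,b$ is a vertex set or a pair of vertex sets, with unions $\bar a,\bar b$. Suppose that in every term*

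- *$|\bar a\cup\bar b\cup V(T)|=t$, and*
- *$T$ has $m$ vertex-disjoint paths from $\bar a$ to $\bar b$, where one-vertex paths are allowed.*

*Suppose also that $t=O(\sqrt\ell)$ or that always $|\bar a|,|\bar b|\le d$. Then*
$$\mathbb E\|X\|\le n^{(t-m)/2}2^{t^2/2}\ell^{O(t)}\qquad\text{and}\qquad\mathbb E\|X\|\lesssim\rho_t\,n^{-m/2}.$$

The first bound is essentially the graph matrix bound of [MP16], summed over shapes. The second gains a square root in the number of shapes. Both are proved in Appendix B.

### 4.3 Moments of the Clique Size

Let $m_k=\tilde{\mathbb E}|x|^k$, and suppose $\omega=m_1>0$. The forms $\tilde{\mathbb E}[fg]$ and $\tilde{\mathbb E}[|x|fg]$ are positive semidefinite (PSD) in degrees $r$ and $r-1$, respectively. So $m_0,\dots,m_d$ is positive and log-convex. The clique constraints identify $x^\top\hat Gx$ with $|x|^2$, which gives $m_d\le\|\hat G\|m_{d-1}$. Therefore
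$$\omega\le m_k/m_{k-1}\le3\sqrt n\qquad(1\le k\le d).\tag{4.2}$$

## 5 The Upper Bound

Fix a pseudo-distribution of the form (2.1), with value $z\sqrt n$. Set $w_{s,t}=0$ for $t>t_{\max}$. For $1\le s\le d$, define
$$A_s(t)=\rho_t|w_{s,t}|,\qquad A=\max_{s,t}A_s(t),\qquad v_s(u)=\sum_{k\ge0}w_{s,u+k}Z_k.$$
By (4.1),
$$\rho_u|v_s(u)-w_{s,u}|\le O(\ell)\sum_{k\ge2}2^{-uk/4}A_s(u+k).\tag{5.1}$$
Let $\lambda=\tau/2$ and $\Phi=2^{\lambda^2}=n^{r/2}$. We will prove three lemmas.

**Lemma 5.1.** $A\lesssim1$.

**Lemma 5.2.** *If $z\ge2^{-\lambda}$, then $n^{u/2}v_d(u)\ge z^u/2$ for all even $u\in[d,\lambda/(5r)]$.*

**Lemma 5.3.** *Fix $\varepsilon\in(0,1/4]$. For $d\le u\le\lambda$ and $\theta=u/\lambda$,*
$$\rho_u|v_d(u)|\lesssim\Phi^{-(1-\varepsilon)(3\theta-\theta^2)/4}.$$

*Proof of Theorem 2.1.* We may assume $z\ge2^{-\lambda}$. Take the largest even $u\le\lambda/(5r)$. Since $n^{u/2}/\rho_u\lesssim\Phi^{-\theta^2/4}$, Lemmas 5.2 and 5.3 give
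$$z^u\lesssim\Phi^{-(1-\varepsilon)3\theta/4}=2^{-(1-\varepsilon)3\lambda u/4}.$$
As $\lambda u=\Theta(\ell)$, it follows that $\log(1/z)\ge(1-\varepsilon-o(1))\,3\tau/8$. Finally, $\varepsilon$ is arbitrary. ∎

### 5.1 Test Polynomials

Consider a random triple $(X,I,T)$, independent of $G$, with these properties:

- $X$ is a uniformly random $i$-subset of $[n]$, where $i\le t_{\max}$;
- $I\subseteq X$ is a set of $a$ *roots*;
- $T$ is a graph on $X$ in which every component contains a root;
- each outcome has probability $\lesssim\rho_i^{-2}$.

We call $f=\rho_i\,\mathbb E_{X,I,T}[\chi_Tx_I]$ a *test* of size $i$ with $a$ roots. The constant $1$ is a test of size zero.

For $1\le a\le i=O(\sqrt\ell)$, the *standard test* $f_{a,i}$ chooses $I$ uniformly. Its graph $T$ has no edges inside $I$, has all edges between $I$ and $X\setminus I$, and is uniformly random inside $X\setminus I$.

**Lemma 5.4.** *Let $f,f'$ be tests of sizes $i,j$ with $a,b$ roots. Put $u=i+j$ and $s=a+b$, and assume $1\le s\le d$. Let*
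$$\mathrm{Err}=\tilde{\mathbb E}[ff']-\rho_i\rho_jv_s(u).$$

*(a) $\mathrm{Err}\lesssim n^{-1/2}A$.*

*(b) Suppose both tests are standard and $u\le C\lambda$, for a constant $C$. Let $\kappa$ be the least number of roots among those of the two tests that have a non-root vertex, or $d$ if neither does. Write $\bar t=\min(t,C\lambda)$. Then*
$$\mathrm{Err}\lesssim n^{-\kappa/2}A+2^{-ij/2}\max_{s'\le s,\ t\ge u-d}n^{-\max(1,s-s')/2}\,2^{-u(\bar t-u)/4}A_{s'}(t).$$

*Proof.* Draw $(X,I,T)$ and $(X',I',T')$ independently. With $X''=V(T'')\cup I\cup I'$, we have
$$\tilde{\mathbb E}[ff']=\rho_i\rho_j\,\mathbb E\sum_{T''}w_{|I\cup I'|,|X''|}\,\chi_T\chi_{T'}\chi_{T''}.$$
Call a term *principal* if $T''=T\cup T'\cup U$ with $X,X',V(U)$ pairwise disjoint. For a fixed $U$, this disjointness has probability $1-O(\ell^2/n)$, depending only on $|V(U)|$. So the principal terms sum to
$$\rho_i\rho_j\sum_k\big(1-O(\ell^2/n)\big)w_{s,u+k}Z_k.$$
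By (4.1), the difference from $\rho_i\rho_jv_s(u)$ satisfies both claimed bounds.

Write the other terms as $\sum_{s',t}w_{s',t}D_{s',t}$, where $D_{s',t}$ does not involve $w$. Then $\mathbb E_GD_{s',t}^2$ is $\lesssim(\rho_i\rho_j)^{-2}$ times the number of even sequences of six graphs that come from two non-principal terms. (The choices of roots cost only $\ell^{O(1)}$.)

We divide the excess between the two terms. Suppose a vertex lies in $k\ge1$ of the three sets of the first term. Charge that term $k-1$ if the vertex also occurs in the second term, and $k-2$ otherwise. Charge the second term symmetrically. All charges are nonnegative, and their totals satisfy $e_1+e_2=e$.

An uncharged vertex of $X\cap X''$ lies in no other set. Its incident edges in $T$ and $T''$ therefore coincide, and its $T$-neighbors lie in $X\cap X''$. The same holds for $X'$. If $e_1=0$, this argument spreads from the roots to all of $X\cup X'$, making the term principal. Each vertex of $I\cap I'$ is also charged. Hence
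$$e_1,e_2\ge\max(1,s-s').$$
Lemma 4.1 now gives $\mathbb ED_{s',t}^2\lesssim\rho_t^2/n$, which proves (a).

For (b), types with $e>2d$ contribute $\lesssim\rho_t^2n^{-d}$. Every other type contributes $\lesssim\rho_t^2F_1F_2$, where $F_1=n^{-e_1/2}P_{X''}$ and $F_2$ is defined likewise. If $e_1\ge\kappa$, then $F_1\le n^{-\kappa/2}$.

Suppose instead that $e_1<\kappa$. Each of the two tests either consists only of roots or has an uncharged root adjacent to all its non-roots. Thus $X\cup X'\subseteq X''$ and $t\ge u-d$. The double cells that $X''$ shares with $X$ and $X'$ have sizes $x=i-O(1)$ and $x'=j-O(1)$. Its other double cells have total size $g\ge\bar t-u-O(1)$. Consequently
$$P_{X''}\le P(x,x')P(x+x',g)\lesssim2^{-ij/2}\,2^{-u(\bar t-u)/4}.$$
The same alternatives apply to $F_2$, and (b) follows. ∎

### 5.2 Bounded Coefficients: Proof of Lemma 5.1

Fix $s\le t\le t_{\max}$ and let $b=\lceil s/2\rceil$. Choose $(X,I_1,I_2,T)$ uniformly subject to the following conditions:

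- $|X|=t$, and $I_1,I_2$ are $b$-subsets of $X$ whose union has size $s$;
- $T$ is connected on $X$ and contains a perfect matching between $I_1\setminus I_2$ and $I_2\setminus I_1$.

A fraction $\Omega(1)$ of the graphs on $X$ qualify. So this defines a test $g$ with roots $I_1\cup I_2$.

We have $\tilde{\mathbb E}g=\langle M_b,H\rangle$. Here $M_b=(\tilde{\mathbb E}x_{I_1\cup I_2})$ is the moment matrix on $b$-sets, and $H=\rho_t\mathbb E[\chi_Te_{I_1}e_{I_2}^\top]$. Every term of $H$ has $b$ disjoint paths, so Lemma 4.2 gives $\|H\|\lesssim n^{-b/2}$. Also $M_b\succeq0$, and $\operatorname{Tr}M_b\le m_b=O(n^{b/2})$ by (4.2). Thus $\tilde{\mathbb E}g\lesssim1$. Lemma 5.4(a), with $f'=1$, yields
$$\rho_t|v_s(t)|\lesssim1+n^{-1/2}A.$$

Let $t_0=\lceil8\log\ell\rceil$, and choose $(s,t)$ to maximize $A_s(t)\ell^{2\min(t,t_0)}$. If $t<t_0$, then $A_s(t+k)\le\ell^{-2}A_s(t)$ for $k\ge1$. If $t\ge t_0$, then $A_s(t+k)\le A_s(t)$. In both cases (5.1) gives $\rho_t|v_s(t)|\ge A_s(t)/2$. Since $\ell^{2t_0}=n^{o(1)}$, we get $A\lesssim1+n^{-1/2}A$, and so $A\lesssim1$. ∎

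In particular, (5.1) and Lemma 5.4(a) now show that $\tilde{\mathbb E}[ff']\lesssim1$ for all the tests we use.

### 5.3 Log-Convexity: Proof of Lemma 5.2

Put $h(u)=n^{u/2}v_d(u)$ and $\bar f_{a,i}=(n^{i/2}/\rho_i)f_{a,i}$. The scaling factor is at most one, so
$$\tilde{\mathbb E}\bar f_{d,u}=h(u)+O^*(n^{-1/2}),\qquad\tilde{\mathbb E}[\bar f_{r,i}\bar f_{r,j}]=h(i+j)+O^*(n^{-1/2}).\tag{5.2}$$
The polynomial $\bar f_{d,d}$ equals $(1+O(1/n))n^{-d/2}|x|(|x|-1)\cdots(|x|-d+1)$. Hence
$$h(d)=n^{-d/2}m_d+O^*(n^{-1/2}).\tag{5.3}$$

To reach $h(d+1)$ we use a form of Kelner's argument. The clique constraints identify $x_v(\hat Gx)_v$ with $x_v|x|$. Apply Cauchy–Schwarz to the families $(\hat Gx)_v^r$ and $x_v|x|^{r-1}$, indexed by $v$. With (4.2), this gives
$$\sum_v\tilde{\mathbb E}(\hat Gx)_v^d\ge m_d^2/m_{d-1}\ge z\sqrt n\,m_d.$$
Expand the left side over $v,a_1,\dots,a_d$, and group the terms by their pattern of equalities. There are three kinds of pattern.

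- If all indices are distinct, the sum is $(1+O(1/n))n^{(d+1)/2}\tilde{\mathbb E}\bar f_{d,d+1}$.
- If $v$ differs from every $a_k$ and each $a_k$ has even multiplicity, the sum is $O(n^{1+r/2})$. This is $O(n^{d/2})$ because $r\ge2$.
- Every other pattern gives $O(n^{i/2})$ times a test of size $i\le d$, and contributes $O^*(n^{d/2})$.

Therefore
$$h(d+1)\ge z\,n^{-d/2}m_d-O^*(n^{-1/2}).\tag{5.4}$$

In the range of the lemma, $z^u\ge n^{-1/10}$. Since $m_d\ge(z\sqrt n)^d$, the additive errors in (5.3) and (5.4) are relative errors $O(n^{-1/5})$. Cauchy–Schwarz in (5.2), with sizes $r+1$ and $r$, gives
$$h(d+2)/h(d)\ge(1-O(n^{-1/5}))z^2.$$
With sizes $i+1$ and $i-1$, it gives inductively
$$\frac{h(2i+2)}{h(2i)}\ge(1-O(n^{-1/5}))\frac{h(2i)}{h(2i-2)}.$$
The accumulated relative loss is $O(\lambda^2n^{-1/5})=o(1)$. So $h(u)\ge z^u/2$ at every step, which also justifies the error estimate at the next step. ∎

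### 5.4 Forced Decay: Proof of Lemma 5.3

Define
$$\alpha(\theta)=\begin{cases}(1-\varepsilon)(3\theta-\theta^2)/4,&0\le\theta\le1,\\ \max\{0,\ (1-\varepsilon)/2-\varepsilon(\theta-1)/8\},&\theta\ge1,\end{cases}\qquad\gamma(\theta)=\alpha(\theta)+\frac{\theta^2}8.$$
Then $0\le\alpha<1/2$, and $\alpha$ vanishes beyond $1+4/\varepsilon$. We need three properties.

**(P1)** *If $\theta'\ge\theta$, then $\alpha(\theta)-\alpha(\theta')\le\theta(\theta'-\theta)/8$.* For $\theta\ge\varepsilon$, use that all slopes are at least $-\varepsilon/8$. For $\theta<\varepsilon$, the left side is nonpositive when $\theta'\le7$, and it is always at most $3\theta/4$.

**(P2)** *For some $\delta>0$, we have $\min\{1,\gamma(2\theta)\}\ge2\alpha(\theta)$ whenever $\theta\ge1-\delta$.* Indeed, $\gamma(2\theta)-2\alpha(\theta)\ge3\varepsilon/8$ for $\theta\ge1$, and both functions are continuous.

**(P3)** *On $[0,1]$, $\gamma$ is a quadratic with $\gamma\le5/8$ and $\gamma''=-1/4+\varepsilon/2$.*

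Set
$$B_s(t)=n^{(d-s)/4}\Phi^{-\alpha(t/\lambda)},\qquad K=\max\Big\{1,\ \max_{s,t}\frac{A_s(t)}{B_s(t)}\Big\}.$$
By (P1), $B_s(u+k)\le2^{uk/8}B_s(u)$. So (5.1) gives
$$\rho_u|v_s(u)-w_{s,u}|=O(\ell2^{-u/4})\,KB_s(u).\tag{5.5}$$
It therefore suffices to prove $K\lesssim1$.

Apply Lemma 5.4(b) with $C=10/\varepsilon$, noting that $B_s(t)=B_s(\bar t)$. With $s=a+b$ and $u=i+j$, we obtain
$$\tilde{\mathbb E}[f_{a,i}f_{b,j}]=P(i,j)\rho_uv_s(u)+O^*\big(n^{-\kappa/2}+n^{-1/4}2^{-ij/2}KB_s(u)\big).\tag{5.6}$$
In particular,
$$\tilde{\mathbb E}f_{a,i}^2\lesssim K\,n^{(r-a)/2}\,\Phi^{-\min\{1,\gamma(2i/\lambda)\}}.\tag{5.7}$$

Suppose that $K\ge n^\eta$ along a subsequence, for a fixed $\eta>0$. Let $(s,u)$ attain $K$, and put $\theta=u/\lambda$. Lemma 5.1 implies $B_s(u)\le n^{-\eta/2}$. Hence $s>r$, and $\theta_0\le\theta\le1+4/\varepsilon$ for a constant $\theta_0>0$. By (5.5),
$$\rho_u|v_s(u)|=(1+o(1))KB_s(u).$$

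*Case 1: $\theta\ge1-\delta$.* Let $b=s-r$, and take $f=f_{r,u-b}$ and $f'=f_{b,b}$. Here $n^{-\kappa/2}=\Phi^{-1}$ and $2^{ij/2}=n^{o(1)}$. So (5.6) gives $|\tilde{\mathbb E}[ff']|\gtrsim K\Phi^{-\alpha(\theta)}$. Since $\tilde{\mathbb E}f'^2\lesssim1$, Cauchy–Schwarz and (5.7) give
$$K^2\Phi^{-2\alpha(\theta)}\lesssim K\Phi^{-\min\{1,\gamma(2\theta)\}}.$$
By (P2), $K\lesssim1$, a contradiction.

*Case 2: $\theta<1-\delta$.* Let $\delta'=\min(\delta,\theta_0/2)$, $a=\lceil s/2\rceil$ and $b=\lfloor s/2\rfloor$. Choose $i+j=u$ with $2i/\lambda=\theta+\delta'+o(1)$. The main term of (5.6) has magnitude
$$K\,n^{(d-s)/4+o(1)}\,\Phi^{-\gamma(\theta)+\delta'^2/8}.$$
It dominates the error, because $\gamma(\theta)\le5/8$ while $n^{-b/2}\le n^{(d-s)/4}\Phi^{-3/4}$. Cauchy–Schwarz and (5.7) now give
$$\Phi^{-2\gamma(\theta)+\delta'^2/4}\lesssim\Phi^{-\gamma(\theta+\delta')-\gamma(\theta-\delta')}.$$
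By (P3), this says $1\lesssim\Phi^{-\varepsilon\delta'^2/2}$, again a contradiction. ∎

## 6 Exact Factorization of the Moment Matrix

We turn to Theorem 2.2. In this section $p$ is a formal variable, and we factor the untruncated matrix
$$M_\infty(I,J)=\sum_tp^tY_t(I\cup J),\qquad|I|,|J|\le r.$$

### 6.1 Ribbons

Following [BHK+16], a *ribbon* is a triple $\pi=(I,J,T)$, with vertex set $V(\pi)=I\cup J\cup V(T)$ and character $\chi_\pi=\chi_T$. A *separator* is a subset of $V(\pi)$ meeting every $I$–$J$ path.

- A ribbon is *linked* if it has no separator smaller than $|I|$. By Menger's theorem, it then has $|I|$ disjoint $I$–$J$ paths.
- A ribbon is *middle* if both it and its reverse are linked.
- A ribbon $\sigma=(I,S,T)$ is *left* if $S$ is its unique minimum separator, $T$ has no edge inside $S$, and every vertex of $\sigma^\circ=V(\sigma)\setminus S$ is reachable from $I$ while avoiding $S$.

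If $\sigma=(I,S,T)$ is left and $\pi=(S,J,T')$ avoids $\sigma^\circ$, we write $\sigma\pi=(I,J,T\cup T')$. The next lemma is a version of the canonical factorization in [BHK+16]. Its proof is in Appendix A.2.

**Lemma 6.1.** *The ribbons $\sigma\pi$ and $\pi$ have the same minimum separators, and one is left if and only if the other is. Every ribbon has a unique expression $\sigma\pi$ with $\sigma$ left and $\pi$ linked.*

### 6.2 The Factorization

Apply Lemma 6.1 from both ends. Ribbons from $I$ to $J$ then correspond bijectively to triples $(\sigma,\mu,\sigma')$ in which

- $\sigma$ is left from $I$ to $S$, and $\sigma'$ is left from $J$ to $S'$;
- $\mu$ is middle from $S$ to $S'$;
- $\sigma^\circ$, $V(\mu)$ and $\sigma'^\circ$ are pairwise disjoint.

To express the disjointness, we use indices $(S,W)$ with $|S|\le r$ and $W\subseteq[n]\setminus S$. Define
$$L^+(I;S,W)=\sum_{\substack{\sigma\text{ left from }I\text{ to }S\\W\subseteq\sigma^\circ}}p^{|\sigma^\circ|}\chi_\sigma,\qquad L(I,S)=L^+(I;S,\emptyset),$$
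$$N'(S,W_1;S',W_2)=(-1)^{|W_1|+|W_2|}\sum_{\substack{\mu\text{ middle from }S\text{ to }S'\\W_1\cup W_2\subseteq V(\mu)}}p^{|V(\mu)|}\chi_\mu,$$
$$N(S,W;S',W')=\sum_{\substack{W_0\cup W_1=W\\W_0\cup W_2=W'}}(-1)^{|W_0|}N'(S,W_1;S',W_2).$$
Using $\mathbf 1[X\cap X'=\emptyset]=\sum_{W\subseteq X\cap X'}(-1)^{|W|}$ for each of the three disjointness conditions gives
$$M_\infty=L^+N(L^+)^\top.\tag{6.1}$$

Next we express $L^+$ through $L$. For $W\neq\emptyset$, let $\mathcal R(S';S,W)$ consist of the left ribbons $\pi=(S',S,T)$ such that $W\subseteq\pi^\circ$ and $(S',S\cup W,T)$ is linked. Define
$$R(S',W';S,W)=(-1)^{|W'|}\sum_{\substack{\pi\in\mathcal R(S';S,W)\\W'\subseteq V(\pi)}}p^{|\pi^\circ|}\chi_\pi,$$
and let the columns with $W=\emptyset$ be zero. In every term $S'\ne S$, because $W$ is reachable from $S'$ while avoiding $S$. Since $\pi$ is left, this forces $|S'|>|S|$. Thus $R$ is nilpotent.

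Take a term $(I,S,T)$ of $L^+(I;S,W)$ with $W\ne\emptyset$, and split $(I,S\cup W,T)$ by Lemma 6.1. This writes the original left ribbon as $\sigma\pi$ with $\pi\in\mathcal R(S';S,W)$. Conversely, each such product is a term of $L^+(I;S,W)$, and uniqueness of the splitting shows that it arises once. Inclusion–exclusion for the condition $\sigma^\circ\cap V(\pi)=\emptyset$ gives
$$L^+=LE+L^+R,$$
where $E$ selects the coordinates with $W=\emptyset$. Substituting in (6.1),
$$M_\infty=L\,E(\mathrm{Id}-R)^{-1}N(\mathrm{Id}-R)^{-\top}E^\top L^\top.\tag{6.2}$$

We may restrict all the sets $I,J,S,S'$ in (6.2) to cliques. Toggling an edge inside an end of a middle ribbon preserves its being middle. Since $1+G_e=0$ on non-edges, $N$ vanishes unless both ends are cliques. Similarly, toggling an edge inside $S'$ but not inside $S$ preserves $\mathcal R(S';S,W)$. So a column of $R$ with $S$ a clique is supported on rows with $S'$ a clique. We make this restriction from now on.

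## 7 The Averaged Moment Matrix is PSD

Take $p$ as in Theorem 2.2, and put $z=p\sqrt n$. Discard from $L,R,N$ all terms of degree greater than $\tau$ in $p$. Then (6.2) still holds through degree $\tau$, and only indices with $|W|\le\tau$ matter.

Let $\Delta$ be diagonal with entries $p^{|S|}2^{\binom{|S|}2}$, on either index set. Replace $p$ by $\xi p$ in $L,R,N$, keeping $\Delta$ fixed. The right side of (6.2) becomes $L(\xi)\Delta^{1/2}Q(\xi)\Delta^{1/2}L(\xi)^\top$, where
$$Q=E(\mathrm{Id}-\hat R)^{-1}\hat N(\mathrm{Id}-\hat R)^{-\top}E^\top,\qquad\hat R=\Delta^{-1/2}R\Delta^{1/2},\qquad\hat N=\Delta^{-1/2}N\Delta^{-1/2}.$$
A subscript $k$ denotes the coefficient of $\xi^k$.

**Lemma 7.1.** *We have $L_0=\mathrm{Id}$ and $\|L_k\|\lesssim z^k2^{k^2/4}$ for $k\le\tau$. Moreover, $Q(\xi)=\operatorname{diag}(\xi^{|S|})+Q'(\xi)$, where*
$$\sum_k2^{k\tau/(100r)}\|Q'_k\|=o(1).$$

*Proof of Theorem 2.2.* The clique constraints hold because $Y_t(S)=0$ for non-cliques $S$. For $2\le k\le\tau$, we have $p^k|Z_k|\le\ell2^{-k\tau/8}$. Also,
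$$\sum_vY_t(\{v\})=tZ_t+(n-t+1)Z_{t-1}.$$
Hence $\tilde{\mathbb E}1=1+o(1)$ and $\tilde{\mathbb E}|x|=(3/4+o(1))np$.

It remains to show that the moment matrix $M$ is PSD. For a unit vector $y$ indexed by cliques, let $u_k=\Delta^{1/2}L_k^\top y$. Then
$$y^\top My=\sum_{i+m+j\le\tau}\mathbb E[\xi^{i+m+j}]\,u_i^\top Q_mu_j.$$
Put $k_0=(1/2-\varepsilon)\tau$, and let
$$U=\sum_{k\le k_0}\|u_k\|,\qquad U'=\sum_{k_0<k\le\tau}\|u_k\|.$$
We have $U\ge\|u_0\|\ge p^{r/2}\gtrsim2^{-\tau^2/8}$.

The convex function $\theta^2/4-(3/8+\varepsilon)\theta$ is at most $-1/8-\varepsilon/16$ at both $\theta=1/2-\varepsilon$ and $\theta=1$. By Lemma 7.1, $U'\lesssim2^{-(1/8+\varepsilon/16)\tau^2}$. Therefore $U'\le n^{-\Omega(1)}U$.

Every term with $i,j\le k_0$ and $m\le\varepsilon\tau$ survives the truncation. For $\xi\in[1/2,1]$, Lemma 7.1 gives $\sum_{m\le\varepsilon\tau}\xi^mQ_m\succeq2^{-r-1}\mathrm{Id}$. These terms thus contribute at least
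$$2^{-r-1}\,\mathbb E_\xi\Big\|\sum_{k\le k_0}\xi^ku_k\Big\|^2\ge2^{-O(\tau)}U^2.$$
For the last inequality, expand in the orthonormal Legendre polynomials on $[1/2,1]$. Through degree $\tau$, their coefficients have magnitude at most $2^{O(\tau)}$.

The terms with $i,j\le k_0$ and $m>\varepsilon\tau$ have total magnitude at most $2^{-\varepsilon\tau^2/(100r)}U^2$. All other terms have total magnitude $O(U'(U+U'))$. Both quantities are at most $n^{-\Omega(1)}U^2$, whereas $2^{-O(\tau)}=n^{-o(1)}$. Hence $y^\top My>0$. ∎

### 7.1 Norms of the Factors: Proof of Lemma 7.1

Group the ribbons by their number $t$ of vertices and the sizes $s,s'$ of their ends. Give a group in $L$ the *order* $j=|\sigma^\circ|$. Give a group in $\hat R$ or $\hat N$ the order $j=t-(s+s')/2$. The order zero parts are $\mathrm{Id}$ in $L$ and $\operatorname{diag}((-1)^{|W|}\xi^{|S|})$ in $\hat N$. The matrix $\hat R$ has none.

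Every other group has $1/2\le j\le\tau$ and $t\le j+r$. Its coefficients are $O(p^j)$, and its ribbons have at least $t-j$ disjoint paths. Lemma 4.2 applies directly to the groups in $L$, $\hat R$ and $\Delta^{-1/2}N'\Delta^{-1/2}$. Restricting to clique indices can only decrease their norms.

Passing from a group of $N'$ to the corresponding group of $N$ costs at most $(2\tau+2)^t$. To see this, put $y_{W_0}(S,W_1)=y(S,W_0\cup W_1)$ for $|W_1|\le t$, reading invalid indices as zero. For this group,
$$y^\top Ny'=\sum_{W_0}(-1)^{|W_0|}y_{W_0}^\top N'y'_{W_0},\qquad\sum_{W_0}\|y_{W_0}\|^2\le(2\tau+2)^t\|y\|^2,$$
and Cauchy–Schwarz applies.

Each group of positive order $j$ therefore has norm at most
$$z^j\min\big\{2^{j^2/2}\ell^{O(j)},\ n^{o(1)}2^{j^2/4}\big\}\le2^{-j\tau/10}.$$
Here we use the first estimate for $j\le\tau/2$ and the second for $j>\tau/2$. The second estimate also proves the claim about $L_k$.

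The norm $\|X\|_*=\sum_k2^{k\tau/(100r)}\|X_k\|$ is submultiplicative. There are $O(1)$ groups of each order $j\ge1/2$, and their degree in $\xi$ is at most $j+r\le3rj$. So $\hat R$ and the positive-order part of $\hat N$ have $*$-norm $O(2^{-0.035\tau})$. The order zero part of $\hat N$ has $*$-norm $O(2^{0.01\tau})$. Expanding the two inverses gives $\|Q'\|_*=O(2^{-0.025\tau})$. ∎

## A Omitted Proofs

### A.1 Counting Even Sequences: Proof of Lemma 4.1

Write $t_c=|V_c|$. The union of the sets has $(\sum_ct_c-e)/2$ vertices. So the sets can be chosen in at most
$$n^{(\sum_ct_c-e)/2}\Big/\prod_{c<c'}x_{cc'}!$$
ways. A pair contained in $m_{uv}\ge1$ of the sets has $2^{m_{uv}-1}$ even assignments. After division by $\prod_c\rho_{t_c}$, the count is therefore at most
$$n^{-e/2}\prod_c\Big(\frac{t_c!}{\prod_{c'}x_{cc'}!}\Big)^{1/2}\prod_{uv:\,m_{uv}\ge1}2^{(m_{uv}-2)/2}.$$

We have $\sum_c(t_c-x_c)=\sum_{v:\,m_v\ge3}m_v\le3e$. Replacing each $t_c!$ by $x_c!$ thus costs at most $t_{\max}^{3e/2}$. A pair joining two different double cells of $V_c$ has $m_{uv}=1$. These pairs, together with the remaining factorials, contribute exactly $\prod_cP_c$.

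Now consider pairs with $m_{uv}\ge3$. For each $v$,
$$\sum_u(m_{uv}-2)_+\le(m_v-2)\min(e,t_{\max}).$$
The bound with $e$ holds because at most $e$ vertices have multiplicity above two. The other bound follows from $(m_{uv}-2)_+\le m_{uv}(m_v-2)/m_v$ and $\sum_um_{uv}\le m_vt_{\max}$.

Summing over $v$ counts each pair twice. So the number of sequences is at most
$$\Big(\frac{t_{\max}^3\,2^{\min(e,t_{\max})/2}}n\Big)^{e/2}\prod_c\rho_{t_c}P_c.$$
The base of the first factor is $n^{-1+o(1)}$ for $e\le\sqrt\ell$, at most $n^{-1/3}$ for $e\le\ell$, and at most $8/\ell$ for all $e$. Hence this factor is $\lesssim n^{-e_0/2}$ for all $e\ge e_0$. ∎

### A.2 Splitting Ribbons: Proof of Lemma 6.1

*Separators.* Every separator of $\pi$ separates $\sigma\pi$. Conversely, let $Z$ separate $\sigma\pi$. Let $X$ consist of the vertices of $S\setminus Z$ from which $J$ is reachable in $\pi-Z$. Then $(Z\cap\sigma^\circ)\cup(S\setminus X)$ separates $\sigma$. Since $\sigma$ is left, $|Z\cap\sigma^\circ|\ge|X|$, with equality only if both sets are empty. Also, $(Z\setminus\sigma^\circ)\cup X$ separates $\pi$. So the two ribbons have the same minimum separators.

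*Leftness.* Every vertex of $\sigma$ is reachable from $I$ by a path whose earlier vertices lie in $\sigma^\circ$. For vertices of $S$, this follows from minimality. Paths from $I$ enter $\pi$ only through $S$, and no edge of $\sigma$ lies inside $J$. So the other two conditions for being left also hold for $\sigma\pi$ exactly when they hold for $\pi$.

*Existence.* Choose a minimum separator $S$ for which the set $X$ reachable from $I$ while avoiding $S$ is smallest. Give $\sigma$ the edges meeting $X$, and give $\pi$ the rest. A separator of either piece separates the whole ribbon, so $\pi$ is linked. A separator of $\sigma$ of size at most $|S|$ has its reachable set inside $X$. By the choice of $S$, that set equals $X$, so the separator is $S$. Thus $\sigma$ is left.

*Uniqueness.* In any splitting, $S$ is a minimum separator and $\sigma^\circ$ is the set reachable from $I$ while avoiding $S$. By the first paragraph, $\sigma^\circ$ avoids every minimum separator. The interiors of any two splittings therefore contain each other. The interior determines both $S$ and the edges of $\sigma$. ∎

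## B Spectral Norms: Proof of Lemma 4.2

We use the trace method of [MP16], with the accounting by earlier and later appearances used in [JPRTX21].

Each nonzero term of $\mathbb E\operatorname{Tr}(XX^\top)^q$ gives an even sequence of $2q$ graphs on $t$ vertices each. Indeed, index vertices are shared with a neighboring graph, and every other vertex lies on a repeated edge.

Fix $1<c<2q$ and one of the $m$ disjoint paths in the $c$-th graph. One end of the path occurs in an earlier graph and the other in a later graph. Each of its edges occurs earlier or later. So some vertex of the path occurs both earlier and later. A vertex $v$ has this property for exactly $m_v-2$ of the graphs containing it. Therefore
$$e\ge(2q-2)m.$$

For fixed $q$, the matrix indices can be chosen in $n^{o(1)}$ ways once the graphs are given. Lemma 4.1 yields
$$\mathbb E\|X\|^{2q}\lesssim\rho_t^{2q}\,n^{-(q-1)m}.$$
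Since $q$ may be any constant, $\mathbb E\|X\|\lesssim\rho_tn^{-m/2}$.

For the other bound, take $q=\lceil\ell\rceil$. The union of the graphs has at most $qt-(q-1)m$ vertices. Given that union, each graph and its indices can be chosen in at most $(16qt)^t2^{t^2/2}$ ways. Taking $2q$-th roots and using $n^{m/(2q)}=O(1)$ gives $\mathbb E\|X\|\le n^{(t-m)/2}2^{t^2/2}\ell^{O(t)}$. ∎
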